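# Diffusion Annealed Langevin Monte Carlo Adapts to the Intrinsic Dimension of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion annealed Langevin Monte Carlo (DALMC) takes unadjusted Langevin steps along a path of noised versions of the data distribution. Cordero-Encinar, Akyildiz and Duncan proved that $O(d(M_2\vee d)^2L^2/\varepsilon^6)$ steps give Kullback–Leibler (KL) error $\varepsilon^2$ when the data have second moment $M_2$ and the scores are $L$-Lipschitz. We show that, on the Gaussian path with early stopping, the same recursion needs only $\tilde O(H^{5/2}/\varepsilon^2)$ steps. Here $H$ is a Rényi information that is bounded, up to a logarithm, by the intrinsic dimension of the data. The ambient dimension does not appear, and no smoothness or functional inequality is assumed. Under the assumptions of the earlier theorem we obtain $\tilde O(d^{5/2}/\varepsilon^2)$ without early stopping. The dimension-free bound requires accurate scores at the noise level the iterates actually have. If accuracy is known only at the nominal level, the dependence on $d$ is linear up to logarithms, and this is necessary. Student's $t$ paths need order $d^2$ steps on low-dimensional data, even with exact scores.

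## 1 Introduction

Score-based generative models turn noise into data by following the scores of progressively less noisy distributions. The first such models ran Langevin dynamics while lowering the noise [Song and Ermon, 2019]. Diffusion models simulate a time-reversed noising process instead [Ho et al., 2020; Song et al., 2021]. Their cost is now known to be governed by the intrinsic dimension of the data, which can be far smaller than the ambient dimension $d$ [Li and Yan, 2024; Huang et al., 2024].

Annealed Langevin dynamics is harder to analyse because its law does not follow the prescribed path. Cordero-Encinar et al. [2025, Theorem 3.4 and Corollary 3.5] compare it, on path space, with a process that does. They obtain KL error $\varepsilon^2$ after
$$O\big(d\,(M_2\vee d)^2L^2/\varepsilon^6\big)\tag{1}$$
steps. This comparison charges for the lag of the sampler in all $d$ directions. In directions that contain no data, however, the lag only changes the noise level by a known factor. We account for that change exactly and bound what remains.

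**Contributions**

- For any data distribution with a second moment, Gaussian DALMC reaches the early-stopped target with KL error $\varepsilon^2$ in $\tilde O(H^{5/2}/\varepsilon^2)$ steps. Total variation error $\varepsilon$ takes $\tilde O(H^2/\varepsilon^2+H^{5/2}/\varepsilon^{7/4})$ steps (Theorem 3.4, Corollary 3.5). One may take $H=\log N+2$ for data on $N$ points, and $H=\tilde O(j)$ for $j$-dimensional data.
- Under the data and score assumptions behind (1), we reduce the complexity to $\tilde O(d^{5/2}/\varepsilon^2)$, with logarithmic dependence on $L$ and $M_2$ (Corollary 3.6).
- If the scores are accurate only under the nominal noised laws, the complexity is $\tilde O(H^{5/2}/\varepsilon^2+d\sqrt H)$. The linear dependence on $d$ is necessary up to logarithms (Theorem 3.7).
- With a Student's $t$ base, lowering the noise by a large constant factor takes $\Omega(d^2)$ steps. This holds for every schedule and all data in a subspace of fixed dimension (Theorem 4.1).

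Section 2 fixes the setting. Sections 3 and 4 treat Gaussian and heavy-tailed paths, and Section 5 compares with earlier work. Proofs are in the appendices.

**Notation.** Throughout, $X\sim\pi$ is a data point, $Z$ and $\xi$ are independent standard Gaussian vectors, and $\varphi_s$ is the density of $\mathcal N(0,sI)$. We write $p_{a,s}$ for the law of $aX+\sqrt sZ$ and identify measures with their densities. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, or the mass of a measure. The constants $c,C$ and those in $\lesssim$ are absolute, and $\tilde O$ hides logarithmic factors.

## 2 Generative Modelling via Diffusion Paths

### 2.1 Diffusion Paths

Given a base distribution $\nu$, let $\mu_\lambda$ be the law of $\sqrt\lambda X+\sqrt{1-\lambda}\,W$, where $W\sim\nu$ is independent of $X$. Except in Section 4, $\nu=\mathcal N(0,\sigma^2I)$. For a terminal noise level $\delta\in(0,\sigma^2)$, the early-stopped target is $\pi_\delta=\mu_{1-\delta/\sigma^2}$. Early stopping cannot be avoided in KL or total variation when $\pi$ is singular.

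### 2.2 Annealed Langevin Dynamics and Its Lag

DALMC is the recursion
$$X_{l+1}=X_l+h_l\,b_l(X_l)+\sqrt{2h_l}\,\xi_l,\qquad 0\le l<M,\tag{2}$$
where $b_l$ estimates $\nabla\log\mu_{\lambda_l}$. We write $e_l=b_l-\nabla\log\mu_{\lambda_l}$ and $q_l=\mathrm{Law}(X_l)$.

Like Song and Ermon [2019], we use geometric noise levels and step sizes proportional to the noise variance. For parameters $0<\eta\le\kappa\le1/8$, set
$$\rho_0=1-\kappa\eta,\qquad\rho_1=1-\eta,\qquad\theta=\tfrac12\eta(1+\kappa),\qquad\beta=(1-\kappa)(1-\theta),$$
$$s_l=\sigma^2\rho_0^{2l},\qquad v_l=s_l/\beta,\qquad h_l=\eta s_l,\qquad\lambda_l=1-s_l/\sigma^2\quad(l<M).\tag{3}$$
Let $M$ be the least integer such that
$$\sigma^2:=\beta\delta\rho_0^{-2M}\ \ge\ \eta^{-40}(M_2\vee\delta),\qquad M_2=\mathbb E|X|^2.\tag{4}$$
The exponent 40 affects only a constant in $M$. Put $v_M=\delta$, $\lambda_M=1-\delta/\sigma^2$ and $a_l=\sqrt{\lambda_l}$.

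We have $\kappa\le1-\beta\le2\kappa$ and $\rho_0^2-\rho_1^2=2\eta\beta$. Hence
$$v_{l+1}=\rho_1^2v_l+2h_l.\tag{5}$$
This is the variance recursion of (2), with exact scores, in a direction containing no data. The score is thus queried at the *nominal* level $s_l$ while the iterate sits at the *lagged* level $v_l$.

We start from $X_0\sim\mathcal N(0,v_0I)$. This law results from $\nu$ after one step of (2) with the known score $-x/\sigma^2$ and step size $\sigma^2\sqrt{1/\beta-1}$.

### 2.3 Initial Assumptions

**A1.** With $\bar\mu_l=p_{a_l,\bar v_l}$, we have $\sum_lh_l\,\mathbb E_{\bar\mu_l}|e_l|^2\le\varepsilon_{\rm score}^2$, where either

- **(a)** $\bar v_l=v_l$ for all $l<M$, or
- **(b)** $\bar v_l=s_l$ for all $l<M$, so that $\bar\mu_l=\mu_{\lambda_l}$.

Version (b) is the score assumption of Cordero-Encinar et al. [2025]. Version (a) asks for accuracy on slightly noisier inputs. Exact scores satisfy both.

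**A2.** $M_2<\infty$, and $H\ge1$ satisfies
$$\mathbb E\,e^{\iota/H}\le e,\qquad\text{where }\ \iota=\log\frac{\varphi_\delta(\sqrt\delta Z)}{p_{1,\delta}(X+\sqrt\delta Z)}.$$

The mean of $\iota$ is the mutual information between $X$ and $X+\sqrt\delta Z$. A2 bounds its Rényi version of order $1+1/H$ by $H$. Taking $j=d$ below shows that such an $H$ always exists.

**Lemma 2.1.** *Let $M_2<\infty$.*

1. *If $\pi$ is supported in a subspace of dimension $j\ge1$, then A2 holds with $H=Cj\log(e+M_2/(j\delta))$.*
2. *If $N$ balls of radius $\sqrt{\delta/d}$ cover the support of $\pi$, then A2 holds with $H=\log N+2$.*

For example, a set with covering numbers $(R/r)^j$ at radius $r$ has $H\le j\log(R\sqrt{d/\delta})+2$.

## 3 Gaussian Diffusion Paths

In Lemmas 3.1–3.3 and Theorem 3.4 we assume A2 and, for a small absolute constant $c_\star$,
$$\Lambda\ge\log\big(\eta^{-40}(1\vee M_2/\delta)\big),\qquad k=H\Lambda^2,\qquad\kappa k\le c_\star,\qquad\eta^2k^3\le1.\tag{6}$$

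### 3.1 Analysis of the Gaussian Diffusion Path

Fix $a\in[0,1]$ and $s$ with $v:=s/\beta\ge\delta$. Let $\mathbb E_x$ be expectation over $X$ given $aX+\sqrt sZ=x$, and define
$$D=\mathbb E_x[aX],\quad z=\frac{x-D}{\sqrt s},\quad w=\frac{aX-D}{\sqrt s},\quad A=\mathbb E_x[ww^\top],\quad i=\log\frac{\varphi_s(x-aX)}{p_{a,s}(x)}.$$
We compare the iterates with the unnormalised density
$$u=u_{a,s}=\varphi_v(0)\,e^{\beta\ell+\theta g},\qquad\ell=\log\frac{p_{a,s}}{\varphi_s(0)},\qquad g=\tfrac12\operatorname{tr}A-\mathbb E_xi.\tag{7}$$
The power $\beta$ describes the lag, and $g$ describes the remaining first-order bias of the Euler step. Put $G=\sqrt s\,\nabla g$.

**Size of the posterior.** Let $\mathbb P$ be the law of $(X,x)$ when $x=aX+\sqrt vZ$. Let $\mathbb U$ be the measure under which $x$ has density $u$ and $X$ has the conditional law defining $\mathbb E_x$. Put $K=1+|i|+|w|^2+|z\cdot w|$ and $\bar K=K+\mathbb E_xK$.

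**Lemma 3.1.** *We have $\mathbb U=e^\Theta\mathbb P$ with $|\Theta|\le2\kappa\bar K$, and $\int e^{c\bar K/H}\,d(\mathbb U+\mathbb P)\le C$.*

Thus $u$ is within $O(\kappa H)$ of $p_{a,v}$ in $L^1$, whatever the value of $d$.

**Lowering the noise.** The family $u$ solves a transport equation with a small source.

**Lemma 3.2.** *Let $s_\tau=se^{-2\tau}$ and $u_\tau=u_{a,s_\tau}$. Then $\partial_\tau u_\tau+\nabla\cdot\big(u_\tau\sqrt{s_\tau}(\theta G-z)\big)=ru_\tau$, where*
$$r=(1-\beta)(\operatorname{tr}A+\theta\,z\cdot G)+\theta^2|G|^2-\theta\operatorname{tr}A^2.\tag{8}$$

All terms of order $d$ have cancelled. The last term can be as large as $\eta H^2$, but it only removes mass, and it is smaller on average along the path.

**One Langevin step.** The exact-score kernel is $Q(x,\cdot)=\mathcal N(T(x),2\eta sI)$, where $T(x)=\rho_1x+\eta D(x)$. On $u$ it acts almost like the deterministic denoising map $S(x)=\rho_0x+\kappa\eta D(x)$.

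**Lemma 3.3.** *The measures $uQ$ and $S_\#u$ have a coupling of quadratic cost $O(s\Delta^2)$, where $\Delta=\kappa\eta^2H^{3/2}+\eta^3H^{5/2}$.*

### 3.2 Analysis of the Gaussian DALMC Algorithm

**Theorem 3.4.** *Assume A1, A2 and (6). Under A1(b), assume also $\kappa^2d\Lambda\le1$. Then DALMC with the schedule (3)–(4) takes $M\lesssim\Lambda/(\kappa\eta)$ steps and satisfies*
$$\mathrm{KL}(\pi_\delta\|q_M)\lesssim\kappa^2k^2+\eta^2k^3+\frac{\eta^4k^5}{\kappa}+\varepsilon_{\rm score}^2,$$
$$\mathrm{TV}(\pi_\delta,q_M)\lesssim\kappa k+\frac{\eta^2k^{5/2}}{\sqrt\kappa}+\varepsilon_{\rm score}.$$

The proof is in Appendix B.5. By Lemmas 3.2 and 3.3, one step carries $u_{a_l,s_l}$ to the next such density, up to a small displacement and a small reweighting. The noise of the following step absorbs the displacement. The reweightings add up in $\sqrt{\mathrm{KL}}$, so their total enters the KL bound squared.

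**Corollary 3.5.** *Assume A2, and let $\varepsilon_{\rm score}\le\varepsilon<1$. Suitable choices of $\kappa$ and $\eta$ give the following guarantees.*

| Scores | Guarantee | Number of steps |
|---|---|---|
| A1(a) | $\mathrm{KL}(\pi_\delta\Vert q_M)\lesssim\varepsilon^2$ | $\tilde O(H^{5/2}/\varepsilon^2)$ |
| A1(a) | $\mathrm{TV}(\pi_\delta,q_M)\lesssim\varepsilon$ | $\tilde O(H^2/\varepsilon^2+H^{5/2}/\varepsilon^{7/4})$ |
| A1(b) | $\mathrm{KL}(\pi_\delta\Vert q_M)\lesssim\varepsilon^2$ | $\tilde O(H^{5/2}/\varepsilon^2+d\sqrt H)$ |

*In the first two rows the hidden factor is $O\big(\log^6(2H(1\vee M_2/\delta)/\varepsilon)\big)$.*

The hypotheses behind (1) include a Lipschitz score for $\pi$. With that assumption, one further step removes the early stopping.

**Corollary 3.6.** *Let $M_2<\infty$, let $\nabla\log\pi$ be $L$-Lipschitz, and let $\varepsilon<1$. Take $\delta=\varepsilon^4/(Ld^2)$ and the parameters of the last row above. Append one step of (2) at $\lambda_M$, with $h_M=\varepsilon^2/(Ld)$. If $\sum_{l\le M}h_l\mathbb E_{\mu_{\lambda_l}}|e_l|^2\le\varepsilon^2$, then*
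$$\mathrm{KL}(\pi\|q_{M+1})\lesssim\varepsilon^2,\qquad M=\tilde O(d^{5/2}/\varepsilon^2).$$

### 3.3 Limits of Nominal Score Accuracy

The term linear in $d$ in Corollary 3.5 cannot be removed. The next result allows arbitrary $\lambda_l\in[0,1)$ and $h_l>0$, and we write $s_l=\sigma^2(1-\lambda_l)$.

**Theorem 3.7.** *Let $\pi$ be supported in a subspace of codimension $n\ge5$, let $1\le t\le n$, and let $\sigma^2\ge1280\,\delta$. There are estimates $b_l$ with $s_l\,\mathbb E_{\mu_{\lambda_l}}|e_l|^2\le ne^{-t}$ for which the following holds. If $X_0\sim\mathcal N(0,v_0I)$ with $v_0\ge\sigma^2$ and $\mathrm{TV}(\pi_\delta,q_M)\le1/2$, then*
$$M\ge\Big(\frac{cn}{t}-1\Big)\log\frac{\sigma^2}{1280\,\delta}.$$

For $M\le d$ steps of stable size $h_l\le2s_l$, these estimates satisfy A1(b) with $t=\log(2d^2/\varepsilon_{\rm score}^2)$.

## 4 Heavy-Tailed Diffusion Paths

Now let $\nu(x)\propto(1+|x|^2/(\alpha\sigma^2))^{-(\alpha+d)/2}$ with $\alpha>2$. Cordero-Encinar et al. [2025, Theorem 4.3] state the bound (1) for this path as well. On low-dimensional data, the two paths have very different costs.

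**Theorem 4.1.** *Let $\pi$ be supported in a subspace of dimension $j\le d-5$, and let $\sigma^2\ge1280\,\delta$. Run (2) on the Student's $t$ path from $X_0\sim\nu$, with exact scores and any $\lambda_l\in[0,1)$, $h_l>0$. If $\mathrm{TV}(\pi_\delta,q_M)\le1/2$, then*
$$M\ge\bigg(\Big(\frac{\alpha+d}{\alpha+j+4}\Big)^2-1\bigg)\log\frac{\sigma^2}{1280\,\delta}.$$

For fixed $\alpha$ and $j$ this is $\Omega(d^2)$. The Gaussian path handles the same data in a number of steps independent of $d$. The reason is that, in directions orthogonal to the data, the Student's $t$ drift barely exceeds the outward push of the injected noise. The proof is in Appendix C.

## 5 Related Work

**Annealed Langevin algorithms.** Our closest predecessor is Cordero-Encinar et al. [2025], who build on the action bound of Guo et al. [2025]. Their theorem controls a path-space divergence for a class of schedules. Ours controls the output law for one explicit schedule. Lee et al. [2022] and Habring and Zach [2026] rely on smoothness and log-Sobolev inequalities, and Cattiaux et al. [2025] study the continuous-time process.

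Nagler et al. [2026] reach an $\varepsilon^{-2}$ rate in total variation with an underdamped variant. They require smooth, strongly log-concave paths, and their bound is polynomial in $d$. Baldassari et al. [2026] prove dimension-uniform bounds for diagonal Gaussian mixtures, using preconditioning, trace-class noise and an exponential integrator. We use the plain isotropic Euler recursion on arbitrary data.

**Intrinsic dimension in diffusion models.** Adaptivity of reverse-diffusion samplers is studied by Li and Yan [2024], Huang et al. [2024], Liang et al. [2025], Cai et al. [2026] and Wainwright [2026], among others. Those samplers have better rates than the ones proved here for DALMC. Controlling the posterior by metric entropy comes from this literature. The integrated bound on $\operatorname{tr}A^2$ in Lemma B.3 is a form of the stochastic localisation estimate used by Benton et al. [2024].

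**Tempering and other tools.** Jolicoeur-Martineau et al. [2021] observed that annealed Langevin iterates carry more noise than prescribed, and changed the sampler to prevent it. Feynman–Kac equations for powers of diffusion marginals appear in Skreta et al. [2025]. First-order corrections to the law of an Euler scheme go back to Talay and Tubaro [1990]. Paying for a displacement with later noise is the principle of shifted composition [Altschuler and Chewi, 2024]. Xun et al. [2025] exploit score errors outside a thin shell, the mechanism behind Theorem 3.7, in posterior sampling.

## 6 Conclusions

With exact scores, or scores accurate at the lagged noise level, the cost of Gaussian DALMC is governed by the information in the data. Accuracy at the nominal level alone costs an additional term linear in $d$, and Student's $t$ noise costs at least order $d^2$. We do not claim that the exponents of $H$ and $\varepsilon$ are optimal. It also remains to determine when trained networks satisfy A1(a).

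## A Background

**Divergences between finite measures.** Let $\Phi(t)=t\log t-t+1$ and $\mathrm{KL}(m\|q)=\int\Phi(m/q)\,dq$. For Markov kernels $R$ and $\hat Q$, the chain rule and data processing give
$$\mathrm{KL}(mR\|q\hat Q)\le\mathrm{KL}(m\|q)+\int\mathrm{KL}\big(R(y,\cdot)\|\hat Q(y,\cdot)\big)\,m(dy).\tag{9}$$
We also use the one-sided version
$$\mathrm{KL}_+(m\|q)=\int\Phi\big((m/q)\vee1\big)\,dq=\min_{q'\le q}\mathrm{KL}(m\|q').$$
The first expression shows that it is nondecreasing in $m$. The second shows that (9) holds with $\mathrm{KL}_+$ in its first two terms. Since $(t-1)^2\le2t\Phi(t)$ for $t\ge1$, Cauchy–Schwarz gives
$$\int(m-q)_+\le\sqrt{2|m|\,\mathrm{KL}_+(m\|q)}.\tag{10}$$

**Lemma A.1.** *Let $|m|\le2$, $0\le\omega\le1+\gamma$ and $n=\|(1-\omega)_+\|_{L^2(m)}$. Then*
$$\sqrt{\mathrm{KL}(\omega m\|q)}\le(1+\gamma)\sqrt{\mathrm{KL}(m\|q)}+2\gamma+n.$$

*Proof.* Put $E=\mathrm{KL}(m\|q)$ and $f=m/q$. Then
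$$\mathrm{KL}(\omega m\|q)=E+\int(\omega-1)\log f\,dm+\int\Phi(\omega)\,dm.$$
The last term is at most $2\gamma^2+n^2$, because $\Phi(t)\le(t-1)^2$. On $\{f\ge1\}$, use $f\log f=\Phi(f)+f-1$ and (10) to bound the middle integral by $\gamma(E+2\sqrt E)$. On $\{f<1\}$, use $f\log^2f\le2\Phi(f)$ to bound it by $n\sqrt{2E}$. Summing gives the claim. ∎

**Superposition principle** [Ambrosio et al., 2008, Theorem 8.2.1]. Suppose a weakly continuous curve of probability measures $m_\rho$ solves the continuity equation with velocity $V_\rho$, and $\iint|V_\rho|^p\,dm_\rho\,d\rho<\infty$ for some $p>1$. Then the $m_\rho$ are the marginals of a random integral curve of $V$. In particular, the endpoints have a coupling at $L^2$ distance at most $\int\|V_\rho\|_{L^2(m_\rho)}d\rho$.

**Chi-square tails** [Laurent and Massart, 2000, Lemma 1]. For $t>0$,
$$\Pr(\chi_n^2>n+2\sqrt{nt}+2t)\le e^{-t}.\tag{11}$$

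## B Proofs of the Upper Bounds in Sections 2 and 3

Put $\zeta=\eta^{20}$, $\tau_1=-\log\rho_0\in[\kappa\eta,2\kappa\eta]$ and $k_0=C_0H\Lambda$, with $C_0$ a large constant. By (4) and (6),
$$e^{-\Lambda}\le\zeta^2,\qquad H\le\eta^{-1},\qquad M\tau_1\lesssim\Lambda,\qquad M\lesssim\eta^{-3}.$$
We choose $c_\star$ last, so $\kappa k_0$ is as small as needed. Since $|\lambda_{l+1}-\lambda_l|\le s_l/\sigma^2$, we also have
$$|a_{l+1}-a_l|\sqrt{M_2/s_l}\le\zeta\qquad(l<M).\tag{12}$$

### B.1 Proof of Lemma 2.1

Rescale so that $\delta=1$, and put $Y=X+Z$. Every probability density $f$ satisfies $\mathbb E[f(Y)/p_{1,1}(Y)]\le1$. For $H>1$, Hölder's inequality therefore gives
$$\mathbb Ee^{\iota/H}\le\Big(\mathbb E\big(\varphi_1(Z)/f(Y)\big)^{1/(H-1)}\Big)^{(H-1)/H}.$$

For part 1, the coordinates orthogonal to the subspace cancel in $\iota$, so assume $j=d$. Let $b=1+M_2/d$ and $f(y)\propto(1+|y|^2/(bd))^{-d}$. Its normalising constant is at most $(Cbd)^{d/2}\Gamma(d/2)/\Gamma(d)\le(C'b)^{d/2}$. Since $\varphi_1\le1$ and $\mathbb E|Y|^2=bd$, Jensen's inequality gives $\mathbb Ee^{\iota/H}\le(4C'b)^{d/(2H)}$ for $H\ge d+1$.

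For part 2, let $x_1,\dots,x_N$ be the centres. The function $\sum_m\varphi_1(y-x_m)e^{|y-x_m|/\sqrt d}$ dominates $\varphi_1(y-x)$ for every $x$ in the support. Its integral is at most $Ne^{3/2}$ by Gaussian concentration. Taking $f$ proportional to it gives $\varphi_1(Z)/f(Y)\le Ne^{3/2}$. ∎

### B.2 Proof of Lemma 3.1 and Moment Bounds

Let $u^0=\varphi_v(0)e^{\beta\ell}$ and $\mathbb U^0=u^0(x)e^i\,\pi(dX)\,dx=e^{-\theta g}\mathbb U$. From the definitions,
$$u^0e^{\beta i}=\varphi_v(x-aX).\tag{13}$$
Hence $\mathbb U^0=e^{(1-\beta)i}\mathbb P$ and $\Theta=(1-\beta)i+\theta g$, so $|\Theta|\le2\kappa\bar K$. Integrating (13) over $\pi$ gives $p_{a,v}/u^0=\int e^{\beta i}d\pi=\mathbb E_xe^{-(1-\beta)i}$. By Jensen's inequality,
$$e^{-(1-\beta)\mathbb E_xi}\le p_{a,v}/u^0\le1.\tag{14}$$

Let $i_v=\log(\varphi_v(x-aX)/p_{a,v}(x))$. By (13) and (14), $\beta i\le i_v$. Since $v\ge a^2\delta$, one can generate $aX+\sqrt vZ$ from $X+\sqrt\delta Z$. Data processing and A2 give $\int e^{i_v/H}d\mathbb P\le e$. For $0\le t\le1/(2H)$ we have $(t+1-\beta)/\beta\le1/H$, and thus
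$$\int e^{ti}d\mathbb U^0\le\int e^{(t+1-\beta)i_v/\beta}d\mathbb P\le e.$$
Also $\int e^{-i}d\mathbb U^0=|u^0|\le e$. Therefore $\int e^{|i|/(2H)}d\mathbb U^0\le2e$.

Extend $\mathbb U^0$ by a second, conditionally independent posterior sample $X'$, with corresponding $w'$ and $i'$. Put $\Xi=\frac\beta8|w-w'|^2-(1-\frac\beta2)(i+i')$. By (13),
$$\int e^\Xi d\mathbb U^0=\iint e^{a^2|X-X'|^2/(8v)}\int\sqrt{\varphi_v(x-aX)\varphi_v(x-aX')}\,dx\,d\pi\,d\pi=1.$$
The property $\int e^{c|F|/H}d\mathbb U^0\le C$ survives sums and conditional expectations, with new constants. It holds for $i$ and $\Xi_+$, hence for $|w-w'|^2$. Averaging over $X'$ gives it for $|w|^2$. Since $i=-\frac12|z-w|^2-\ell$,
$$z\cdot w=i-\mathbb E_xi+\tfrac12(|w|^2-\operatorname{tr}A),\qquad g=\operatorname{tr}A+\ell+\tfrac12|z|^2.\tag{15}$$
So the property holds for $\bar K$. Finally, $\mathbb U$ and $\mathbb P$ have densities at most $e^{2\kappa\bar K}$ with respect to $\mathbb U^0$, and $\kappa H$ is small. ∎

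**Tails.** Lemma 3.1 gives $|u|=1+O(\kappa H)\le2$. Define the good set
$$\mathcal G=\{x:\mathbb E_xe^{K/k_0}\le2\}.$$
Outside $\mathcal G$, Jensen's inequality gives $\mathbb E_xe^{cK/H}\ge e^{2\Lambda}$ when $C_0$ is large. So the event $\{x\notin\mathcal G\}\cup\{\bar K>k_0\}$ has $\mathbb U$-measure $O(\zeta^4)$, and likewise $\mathbb P(\bar K>k_0)\lesssim\zeta^4$. By Cauchy–Schwarz,
$$\int_{\{x\notin\mathcal G\}\cup\{\bar K>k_0\}}\big(\bar K^4+e^{\eta\bar K}\big)\,d\mathbb U\lesssim\zeta.\tag{16}$$

**Derivatives.** Write $\partial=\sqrt s\,\nabla$, and let $w_1,w_2,\dots$ be independent posterior copies of $w$. A *monomial* is the $\mathbb E_x$-expectation of a tensor product of $n$ of these vectors, multiplied by scalar products of the forms $w_m\cdot w_{m'}$ and $z\cdot w_m$. Its *degree* is $n/2$ plus the number of scalar products. Let $\mathcal P_j$ denote sums of boundedly many monomials of degree at most $j$, with bounded coefficients.

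For a fixed vector $y$,
$$\partial_y\mathbb E_xF=\mathbb E_x\Big[\partial_yF+F\sum_my\cdot w_m\Big],\qquad\partial_yw_m=-Ay,\qquad\partial_yz=y-Ay,$$
where the sum runs over the copies in $F$. Writing $A$ with a fresh copy shows that differentiation maps $\mathcal P_j$ into $\mathcal P_{j+1/2}$. So does contraction with $z$. Contracting two indices preserves the degree, and products add degrees.

By Hölder's inequality, $F\in\mathcal P_j$ satisfies $|F|\lesssim\mathbb E_xK^j$. For bounded $j$, this gives
$$\|F\|_{L^2(u)}\lesssim H^j,\qquad|F|\lesssim k_0^j\ \text{ on }\mathcal G.\tag{17}$$
We have $\partial\ell=-z$ and $\partial z=I-A$. Together with (15), these give
$$\partial\cdot A=\partial\operatorname{tr}A,\qquad G=\partial\operatorname{tr}A-Az\in\mathcal P_{3/2},\qquad\partial\log u=-\beta z+\theta G.\tag{18}$$
Lastly, $|z|\le\mathbb E_x|x-aX|/\sqrt s$ has all moments under $u$, by Lemma 3.1. Each vector field integrated by parts below is therefore smooth and integrable, with integrable divergence, so no boundary terms arise.

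**Lemma B.1.** *For $a,a'\in[0,1]$, we have $\|u_{a,s}-u_{a',s}\|_1+\|p_{a,v}-p_{a',v}\|_1\lesssim|a-a'|\sqrt{M_2/s}$.*

*Proof.* Let $\chi=X\cdot(x-aX)/s$. Differentiating (7) gives
$$\partial_a\log u=\beta\,\mathbb E_x\chi+\theta\operatorname{Cov}_x\big(\tfrac12|w|^2-i,\chi\big)+\theta\,\mathbb E_x[w\cdot X]/\sqrt s.$$
Hence $\int|\partial_au|\le\int(|\chi|+|X|/\sqrt s)(1+\theta\bar K)e^\Theta d\mathbb P$. Under $\mathbb P$ we have $\chi=\sqrt v\,X\cdot Z/s$. Cauchy–Schwarz and Lemma 3.1 bound the integral by $C\sqrt{M_2/s}$. For $p_{a,v}$, condition on $X$ and compare two Gaussians. ∎

### B.3 Proof of Lemma 3.2 and Its Consequences

Write $t=\operatorname{tr}A$ and $\mathsf D=\partial_\tau-z\cdot\partial$. The heat equation gives $\partial_\tau\ell=-t-|z|^2$, so $\mathsf D\ell=-t$. Using $\partial_\tau\partial=\partial\partial_\tau-\partial$ and $t=d-\partial\cdot z$, we find
$$\partial_\tau z=\partial t+z-2Az,\qquad\mathsf Dz=G,\qquad\partial_\tau t=-\partial\cdot G+\partial\cdot(Az).$$
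Moreover $\partial\cdot(Az)=z\cdot\partial t+t-\operatorname{tr}A^2$. By (15),
$$\mathsf Dg=-\partial\cdot G+z\cdot G-\operatorname{tr}A^2.\tag{19}$$
Since $\mathsf D\log u=d-\beta t+\theta\,\mathsf Dg$, the source is
$$r=(d-\beta t+\theta\,\mathsf Dg)-(d-t)+\theta\,\partial\cdot G+\theta\,G\cdot(-\beta z+\theta G).$$
Substituting (19) gives (8). ∎

By (17), $r\le\bar r:=C(\kappa k_0+\eta^2k_0^3)$ on $\mathcal G$. By (16), $\int(r-\bar r)_+\,du\lesssim\zeta$. Put $\gamma=e^{\bar r\tau_1}-1\le1$. Then
$$M\gamma\lesssim\kappa k+\eta^2k^3\lesssim1.\tag{20}$$

**Lemma B.2.** *Suppose $\rho_0^2v\ge\delta$, and let $u'=u_{a,\rho_0^2s}$. There are a map $\Psi$ and a weight $0\le\omega\le1+\gamma$ such that $\Psi_\#(\omega u)\le u'$, $|u'|-|\omega u|\lesssim\zeta$, and*
$$\int|\Psi-S|^2\omega\,du\lesssim s\Delta^2,\qquad\|(1-\omega)_+\|_{L^2(u)}\le\int_0^{\tau_1}\|r_-\|_{L^2(u_\tau)}\,d\tau.$$

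*Proof.* Let $x_\tau$ be the trajectory of the smooth field $V=\sqrt{s_\tau}(\theta G-z)$ started at $x$. Put $\omega_\tau=\exp\int_0^\tau(r\wedge\bar r)$ along it, and $\omega_\tau=0$ from its explosion time on. Liouville's formula gives $u_\tau(x_\tau)\det\nabla x_\tau=u(x)\exp\int_0^\tau r$. So the image $\tilde u_\tau$ of $\omega_\tau u$ satisfies $\tilde u_\tau\le u_\tau$.

Consequently $\int_0^{\tau_1}\omega_\tau(|V|+|r|)(x_\tau)\,d\tau<\infty$ for almost every $x$. For such $x$, the weight has a limit at an explosion time. That limit is zero, since otherwise the trajectory would have finite length. Thus $\omega_\tau$ is absolutely continuous on $[0,\tau_1]$, and
$$\frac d{d\tau}\big(|u_\tau|-|\tilde u_\tau|\big)=\int r\,du_\tau-\int(r\wedge\bar r)\,d\tilde u_\tau\le C\zeta+\bar r\big(|u_\tau|-|\tilde u_\tau|\big).$$
Take $\Psi(x)=x_{\tau_1}$ and $\omega=\omega_{\tau_1}$. Grönwall's inequality gives the mass bound.

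Along a trajectory, $\dot x_\tau=D-x_\tau+\theta\sqrt{s_\tau}G$. From $D=x-\sqrt{s_\tau}z$ and $\mathsf Dz=G$, we also get $\frac d{d\tau}D=\sqrt{s_\tau}(\theta A-I)G$. The map $S$ solves the first equation with $D$ frozen and $G$ omitted. Therefore
$$|\Psi-S|\le\sqrt s\,(\theta+\tau_1)\int_0^{\tau_1}(|G|+\theta|AG|)(x_\tau)\,d\tau.$$
Use $\omega\le2\omega_\tau$, $\tilde u_\tau\le u_\tau$, Minkowski's inequality and (17). The $L^2(\omega u)$ norm of the right side is $O(\sqrt s\,\kappa\eta^2H^{3/2})$.

Finally, $(1-\omega)_+\le2(1-\sqrt\omega)_+\le\int_0^{\tau_1}\sqrt{\omega_\tau}\,r_-(x_\tau)\,d\tau$. Minkowski's inequality gives the last claim. ∎

**Lemma B.3.** *With $u_{l,\tau}=u_{a_l,s_le^{-2\tau}}$, we have $\sum_{l\le M-2}\int_0^{\tau_1}\|r_-\|_{L^2(u_{l,\tau})}d\tau\lesssim\kappa k+\eta k^{3/2}$.*

*Proof.* Let $J(s)=\int\operatorname{tr}A^2\,dp_{1,s}$, with $A$ formed at $(1,s)$. The density $p_{1,s_\tau}$ is transported by $-\sqrt{s_\tau}z$, so (19) gives $\frac d{d\tau}\int g\,dp_{1,s_\tau}=-J(s_\tau)$. The proof of Lemma 3.1 applies with $\beta=1$ and $\theta=0$, and gives $\int|g|\,dp_{1,s}\lesssim H$ for $s\ge\delta$. Hence
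$$\int_\delta^\infty J(s)\,\frac{ds}{s}\lesssim H.$$

We transfer this bound to $u$. By (13) and (14), the posterior at $(a,v)$ has density at least $e^{-2\kappa K}$ with respect to the posterior at $(a,s)$. Also $u\le e^{3\kappa\mathbb E_xK}p_{a,v}$. Write
$$\operatorname{tr}A^2=\tfrac14\mathbb E_x\big((w_1-w_2)\cdot(w_3-w_4)\big)^2,$$
and split according to whether all four copies have $\bar K\le k_0$. The tail bounds and rescaling give
$$\int\operatorname{tr}A^2\,du_{a,s}\lesssim J(v/a^2)+\zeta.$$
For $a=0$ the left side vanishes. The intervals $(v_{l+1}/a_l^2,v_l/a_l^2)$ are disjoint and lie above $\delta$. Thus $\sum_l\int_0^{\tau_1}\int\operatorname{tr}A^2\,du_{l,\tau}\,d\tau\lesssim H$.

By (16) and (17), $\|\operatorname{tr}A^2\|_{L^2(u)}^2\lesssim k_0^2\int\operatorname{tr}A^2\,du+\zeta$. By (8), $r_-\le\eta\operatorname{tr}A^2+2\kappa\eta|z\cdot G|$. Cauchy–Schwarz over the total length $M\tau_1\lesssim\Lambda$ bounds the required sum by $C(\eta k_0\sqrt{\Lambda H}+\kappa\eta H^2\Lambda)$. ∎

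### B.4 Proof of Lemma 3.3

Rescale so that $s=1$ and $v=1/\beta$. Let $\langle\cdot\rangle$ denote integration over $x\sim u$ and $\xi$. For $\rho\in[\rho_1,\rho_0]$, define
$$Y_\rho=x-(1-\rho)z+\psi G+\varsigma\xi,\qquad\psi=\tfrac12(\rho_0-\rho)(\rho-\rho_1),\qquad\varsigma^2=v(\rho_0^2-\rho^2).$$
The law of $Y_{\rho_0}$ is $S_\#u$, and that of $Y_{\rho_1}$ is $uQ$. We have $\psi'=1-\rho-\theta$ and $\varsigma\varsigma'=-v\rho$. For $f\in C_c^\infty$, with derivatives evaluated at $Y_\rho$,
$$\frac d{d\rho}\langle f(Y_\rho)\rangle=\langle\nabla f\cdot(z+\psi'G)\rangle-v\rho\,\langle\operatorname{tr}\nabla^2f\rangle.\tag{21}$$

The Jacobian of $Y_\rho$ in $x$ is $\rho(I+N)$, where $N=((1-\rho)A+\psi\nabla G)/\rho$ is symmetric. Put $B=I-N+N^2$, so that $(I+N)B=I+N^3$. Integrating the $x$-divergence of $uB\nabla f(Y_\rho)$ gives
$$\langle(\nabla\cdot B+B\nabla\log u)\cdot\nabla f\rangle+\rho\,\langle\operatorname{tr}((I+N^3)\nabla^2f)\rangle=0.$$
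Gaussian integration by parts gives $\langle\operatorname{tr}(N^3\nabla^2f)\rangle=\varsigma^{-1}\langle N^3\xi\cdot\nabla f\rangle$. By (18), the right side of (21) equals $\langle\nabla f\cdot F_\rho\rangle$, where
$$F_\rho=(I-B)z+\psi'G+v\nabla\cdot B+v\theta BG+v\rho\varsigma^{-1}N^3\xi.$$

Write $B=I-(1-\rho)A+P$, so that $P=N^2-((1-\rho)^2A+\psi\nabla G)/\rho$. The leading terms of $F_\rho$ sum to
$$(1-\rho)(Az-\nabla\operatorname{tr}A)+(\psi'+\theta)G=0.$$
What remains is
$$F_\rho=(v-1)\big(\theta G-(1-\rho)\nabla\operatorname{tr}A\big)+\big[v\nabla\cdot P-Pz+v\theta(B-I)G\big]+v\rho\varsigma^{-1}N^3\xi.$$
Here $N\in\eta\mathcal P_1+\eta^2\mathcal P_2$ and $P\in\sum_{j=2}^4\eta^j\mathcal P_j$. The first term of $F_\rho$ lies in $\kappa\eta\mathcal P_{3/2}$. The bracket lies in $\sum_{j=2}^5\eta^j\mathcal P_{j+1/2}$, and $N^3\in\sum_{j=3}^6\eta^j\mathcal P_j$. Since $\eta H\le1$ and $\varsigma^2\ge\rho_0-\rho$, (17) yields
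$$\langle|F_\rho|^2\rangle^{1/2}\lesssim\kappa\eta H^{3/2}+\eta^2H^{5/2}+\frac{\eta^3H^3}{\sqrt{\rho_0-\rho}}.$$
The integral of this bound over $[\rho_1,\rho_0]$ is $O(\Delta)$. The law of $Y_\rho$ solves the continuity equation with velocity $\mathbb E[F_\rho\mid Y_\rho]$. Normalise $u$ and apply the superposition principle with $p=3/2$. ∎

### B.5 Proof of Theorem 3.4

Let $u_l,D_l,T_l,Q_l,\mathcal G_l$ be the objects at $(a_l,s_l)$, and let $\hat Q_l$ be the kernel of (2). Since $a_0=0$, we have $u_0=q_0$. Put $m_0^*=u_0$ and $m_l^*=u_{l-1}Q_{l-1}$ for $1\le l<M$.

We also use the kernel that replaces the posterior mean by a posterior sample:
$$\tilde Q_l(x,\cdot)=\mathbb E_x\,\mathcal N(\rho_1x+\eta a_lX,\,2h_lI).$$
By (5), the variable $\rho_1x+\eta a_lX+\sqrt{2h_l}\,\xi$ has law $p_{a_l,v_{l+1}}$ under $\mathbb P$. Under $\mathbb U=e^\Theta\mathbb P$ its law is $u_l\tilde Q_l$.

**Step 1: two preliminary bounds.** We first show that
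$$\int(m_l^*-C\bar\mu_l)_+\lesssim\zeta\qquad(l<M).\tag{22}$$
Jensen's inequality gives $Q_l(x,y)\le e^{\eta\operatorname{tr}A(x)/4}\tilde Q_l(x,y)$. On $\{\bar K\le k_0\}$ we have $e^{\Theta+\eta\operatorname{tr}A/4}\le2$. So (16), Lemma B.1 and (12) give $\int(m_l^*-2p_{a_l,v_l})_+\lesssim\zeta$. This proves (22) under A1(a).

Under A1(b), note that
$$\log\frac{\varphi_v}{\varphi_s}(\sqrt vZ)=\tfrac12(\beta^{-1}-1)(|Z|^2-d)+O(\kappa^2d).$$
By (11) and $\kappa^2d\Lambda\le1$, this is at most a constant with probability at least $1-e^{-\Lambda}$. Hence $\int(p_{a_l,v_l}-Cp_{a_l,s_l})_+\le\zeta$, and (22) follows.

Second, we show that
$$|T_l(y)-T_l(x)|\le2|y-x|\qquad(x\in\mathcal G_l,\ y\in\mathbb R^d).\tag{23}$$
On $\mathcal G_l$ the centred vector $w$ is sub-Gaussian: $\log\mathbb E_xe^{t\cdot w}\le Ck_0|t|^2$ for all $t\in\mathbb R^d$. Let $\pi_x$ and $\pi_y$ be the posteriors at $x$ and $y$. The Donsker–Varadhan inequality gives $|D_l(y)-D_l(x)|^2\lesssim s_lk_0\,\mathrm{KL}(\pi_y\|\pi_x)$. On the other hand,
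$$\mathrm{KL}(\pi_y\|\pi_x)+\mathrm{KL}(\pi_x\|\pi_y)=(y-x)\cdot(D_l(y)-D_l(x))/s_l.$$
Thus $|D_l(y)-D_l(x)|\lesssim k_0|y-x|$. Since $\eta k_0$ is small, (23) follows.

**Step 2: a weighted coupling.** For each $l<M$ we construct a measure $\Gamma_l(dy,dx)$, with marginals $\omega_lm_l^*$ and $\tilde u_l$, such that:

1. $\tilde u_l\le\mathbf 1_{\mathcal G_l}u_l$ and $|u_l|-|\tilde u_l|\lesssim\zeta$;
2. $\omega_l\le1+\gamma$ and $\omega_lm_l^*\lesssim\bar\mu_l$;
3. $\int|T_l(y)-T_l(x)|^2d\Gamma_l\lesssim s_l\Delta^2$;
4. the numbers $n_l=\|(1-\omega_l)_+\|_{L^2(m_l^*)}$ satisfy $\sum_ln_l\lesssim\kappa k+\eta k^{3/2}$.

Let $l\ge1$. Lemma 3.3 and gluing give a measure $\Gamma^0(dy,dx)$ with marginals $m_l^*$ and $u_{l-1}$ such that $\int|y-S(x)|^2d\Gamma^0\lesssim s_l\Delta^2$. Take $\Psi,\omega,u'$ from Lemma B.2 at $(a_{l-1},s_{l-1})$. For $l=0$, use the diagonal coupling, $\Psi=\mathrm{id}$, $\omega=1$ and $u'=u_0$. Set
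$$f_1=\mathbf 1_{\mathcal G_l}\min(1,u_l/u'),\qquad f_2=\min(1,C\bar\mu_l/m_l^*),\qquad\Omega=\omega(x)f_1(\Psi(x))f_2(y).$$
Let $\Gamma_l$ be the image of $\Omega\Gamma^0$ under $(y,x)\mapsto(y,\Psi(x))$. Then $\omega_l(y)$ is the conditional mean of $\Omega$ given $y$.

By Lemma B.1, (12), (16) and (22),
$$\int(\omega-\Omega)\,d\Gamma^0\le\|u'-u_l\|_1+u_l(\mathcal G_l^c)+2\int(m_l^*-C\bar\mu_l)_+\lesssim\zeta.$$
Together with Lemma B.2, this gives properties 1 and 2. Property 3 follows from the two displacement bounds and (23). Since $0\le\omega-\Omega\le2$, we have $n_l\le\|(1-\omega)_+\|_{L^2}+C\sqrt\zeta$. Lemmas B.2 and B.3 then give property 4.

**Step 3: iteration.** Let $R_l(y,\cdot)$ draw $x$ from $\Gamma_l(\cdot\mid y)$ and then apply $Q_l$. In the last step, $l=M-1$, it applies $\tilde Q_l$ instead. Define
$$m_0=u_0,\qquad m_{l+1}=(\omega_lm_l)R_l,\qquad m_M^*=u_{M-1}\tilde Q_{M-1}.$$
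By induction, $m_l\le m_l^*$ and
$$|m_{l+1}^*|-|m_{l+1}|\le C\zeta+(1+\gamma)(|m_l^*|-|m_l|).$$
By (20), it follows that $\|m_M^*-m_M\|_1\lesssim M\zeta$.

We have $\mathrm{KL}(Q_l(x,\cdot)\|\hat Q_l(y,\cdot))=|T_l(x)-T_l(y)-h_le_l(y)|^2/(4h_l)$. The kernel $\tilde Q_l(x,\cdot)$ also has mean $T_l(x)$, so using it adds exactly $\mathrm{KL}(\tilde Q_l(x,\cdot)\|Q_l(x,\cdot))$. This is at most the chi-square divergence $\mathbb E_xe^{\eta w_1\cdot w_2/2}-1$. On $\mathcal G_l$ that is $O(\eta^2k_0^2)$, because $\mathbb E_x[w_1\cdot w_2]=0$.

Let $\mathcal C_l=\int\mathrm{KL}(R_l(y,\cdot)\|\hat Q_l(y,\cdot))\,\omega_l\,dm_l$. Convexity, properties 1–3 and A1 give
$$\mathcal C:=\sum_l\mathcal C_l\lesssim\frac{M\Delta^2}{\eta}+\eta^2k_0^2+\varepsilon_{\rm score}^2\lesssim\kappa^2k^2+\frac{\eta^4k^5}{\kappa}+\varepsilon_{\rm score}^2.$$
Since $\omega_l/(1+\gamma)\le1$, the one-sided version of (9) gives
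$$\mathrm{KL}_+\big((1+\gamma)^{-M}m_M\,\|\,q_M\big)\le\mathcal C.\tag{24}$$
For $E_l=\mathrm{KL}(m_l\|q_l)$, Lemma A.1 and (9) give $E_{l+1}\le((1+\gamma)\sqrt{E_l}+2\gamma+n_l)^2+\mathcal C_l$. Since $E_0=0$, induction yields
$$\sqrt{E_M}\le(1+\gamma)^M\Big(2M\gamma+\sum_ln_l+\sqrt{\mathcal C}\Big)\lesssim\kappa k+\eta k^{3/2}+\sqrt{\mathcal C}.\tag{25}$$

**Step 4: comparison with the target.** Put $\gamma'=2\kappa k_0\in[\eta,1]$, so that $|\Theta|\le\gamma'$ on $\{\bar K\le k_0\}$. Replacing $e^\Theta$ by 1 outside that event changes $m_M^*$ by $O(\zeta)$ in $L^1$. Lemma B.1 lets us replace $p_{a_{M-1},\delta}$ by $\pi_\delta$ at the same cost. So there is a function $f$ with
$$|\log f|\le\gamma',\qquad\|m_M-f\pi_\delta\|_1\lesssim M\zeta.\tag{26}$$
Combining (10), (24) and (26),
$$\mathrm{TV}(\pi_\delta,q_M)=\int(\pi_\delta-q_M)_+\lesssim\gamma'+M\gamma+M\zeta+\sqrt{\mathcal C}.$$
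Since $\eta^2k^3\le\eta^2k^{5/2}/\sqrt\kappa$, this proves the total variation bound.

For the KL bound, let $\mathcal B=\{|\log(m_M/\pi_\delta)|>2\gamma'\}$. On $\mathcal B$ we have $|m_M-f\pi_\delta|\ge c\gamma'(m_M+\pi_\delta)$, so $(m_M+\pi_\delta)(\mathcal B)\lesssim\eta^{16}$. Lemma A.1, with weight $\mathbf 1_{\mathcal B^c}\pi_\delta/m_M$, gives $\mathrm{KL}(\mathbf 1_{\mathcal B^c}\pi_\delta\|q_M)\lesssim E_M+\gamma'^2$. Consequently
$$\mathrm{KL}(\pi_\delta\|q_M)\le C(E_M+\gamma'^2)+\int_{\mathcal B}\pi_\delta\log\frac{\pi_\delta}{q_M}.\tag{27}$$

**Step 5: the exceptional set.** A crude path comparison suffices on $\mathcal B$. Set $\bar v_M=\delta$. Independently of $X$, let $W_0\sim\mathcal N(0,\bar v_0I)$ and
$$W_{l+1}=\bar\rho_lW_l+\sqrt{2h_l}\,\xi_l,\qquad\bar\rho_l=\sqrt{(\bar v_{l+1}-2h_l)/\bar v_l}\le2.$$
Then $Y_l=a_lX+W_l$ has law $\bar\mu_l$ for $l<M$, and $Y_M\sim\pi_\delta$. The log-density of this path given $X$, relative to the path law of (2), is
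$$\mathcal L=\mathcal L_0+\sum_l\big(J_l\cdot\xi_l+\tfrac12|J_l|^2\big),\qquad\mathcal L_0=\log\frac{\varphi_{\bar v_0}}{\varphi_{v_0}}(W_0).$$
Here $J_l=J_l'+J_l''$, with
$$J_l'=\frac{(a_{l+1}-a_l)X-h_le_l(Y_l)}{\sqrt{2h_l}},\qquad J_l''=\frac{(\bar\rho_l-\rho_1)W_l+\eta(a_lX-D_l(Y_l))}{\sqrt{2h_l}}.$$
Let $\Sigma'=\sum_l|J_l'|^2$ and $\Sigma''=\sum_l|J_l''|^2$. By (12) and A1, $\mathbb E\Sigma'\lesssim\eta^2+\varepsilon_{\rm score}^2$.

Under A1(a), $\bar\rho_l=\rho_1$ and $\mathcal L_0=0$, and Lemma 3.1 gives $\|\Sigma''\|_{L^2}\lesssim M\eta H$. Under A1(b), $d\le\eta^{-2}$ and $a_lX-D_l(Y_l)=\mathbb E[W_l\mid Y_l]-W_l$. Gaussian moments then give $\|\Sigma''\|_{L^2}\lesssim Md/\eta$ and $\|\mathcal L_0\|_{L^2}\lesssim d$. In both cases these norms are $O(\eta^{-6})$.

Since $\mathbb E[e^{-\mathcal L}\mid Y_M]=(q_M/\pi_\delta)(Y_M)$, Jensen's inequality bounds the last term of (27) by $\mathbb E[\mathcal L\,;Y_M\in\mathcal B]$. The martingale $\sum_lJ_l\cdot\xi_l$ has second moment $\mathbb E\sum_l|J_l|^2$. By Cauchy–Schwarz,
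$$\mathbb E[\mathcal L\,;Y_M\in\mathcal B]\lesssim\eta^8\Big(\eta^{-6}+\sqrt{\mathbb E(\Sigma'+\Sigma'')}\Big)+\mathbb E\Sigma'\lesssim\eta^2+\varepsilon_{\rm score}^2.$$
Together with (25) and (27), this proves the KL bound. ∎

### B.6 Proofs of Corollaries 3.5 and 3.6

*Corollary 3.5.* Take $\Lambda=C\log(2H(1\vee M_2/\delta)/\varepsilon)$ with $C$ large. Under A1(b), include a factor $d$ inside the logarithm. For the three rows, choose respectively:

1. $\kappa=c_\star\varepsilon/k$ and $\eta=\kappa/\sqrt k$;
2. $\kappa=c_\star\varepsilon/k$ and $\eta=\min(\kappa,\varepsilon^{3/4}k^{-3/2})$;
3. $\kappa=\min(c_\star\varepsilon/k,(d\Lambda)^{-1/2})$ and $\eta=\kappa/\sqrt k$.

Each choice satisfies (6). Substituting into Theorem 3.4 gives the stated errors and step counts. ∎

*Corollary 3.6.* By Lemma 2.1, we may take $H=Cd\log(e+M_2Ld/\varepsilon^4)$. Thus $M=\tilde O(d^{5/2}/\varepsilon^2)$ and $\mathrm{KL}(\pi_\delta\|q_M)\lesssim\varepsilon^2$.

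Let $Y=a_MX+\sqrt\delta Z\sim\pi_\delta$, so that $\mathbb E|Y-X|^2\le2\delta d$. Let $(\bar X_t)$ be the stationary Langevin diffusion for $\pi$ started at $X$, and write $h=h_M$. The measure $\hat Q_M(Y,\cdot)$ is the time-$h$ law of a diffusion started at $X$ with the same noise and constant drift $(Y-X)/h+b_M(Y)$. By (9), convexity and Girsanov's theorem,
$$\mathrm{KL}(\pi\|q_{M+1})\le\mathrm{KL}(\pi_\delta\|q_M)+\frac14\int_0^h\mathbb E\Big|\nabla\log\pi(\bar X_t)-\frac{Y-X}{h}-b_M(Y)\Big|^2dt.$$
Integration by parts gives $\mathbb E_\pi|\nabla\log\pi|^2\le Ld$. Convolution does not increase Fisher information, so $\mathbb E_{\pi_\delta}|\nabla\log\pi_\delta|^2\le Ld/a_M^2\le2Ld$. The integral is therefore $O(hLd+\delta d/h+h\,\mathbb E_{\pi_\delta}|e_M|^2)=O(\varepsilon^2)$. ∎

## C Proofs of Theorems 3.7 and 4.1

Let $x^\perp$ be the projection of $x$ onto the orthogonal complement of the data subspace, which has dimension $n\ge5$. Both theorems follow from one estimate.

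**Lemma C.1.** *In the setting of either theorem, suppose $b_l(x)^\perp=-\omega_l(x)x^\perp$ with $0\le\omega_l(x)|x^\perp|^2\le N$, where $N\ge n$. Put $\varrho=1-(n-4)/N$. If $\mathrm{TV}(\pi_\delta,q_M)\le1/2$, then*
$$M\ge(\varrho^{-2}-1)\log\frac{\sigma^2}{1280\,\delta}.$$

*Proof.* We use the classical bound $\mathbb E|m+\xi^\perp|^{-2}\le(|m|^2+n-4)^{-1}$ for $m$ in the complement. To verify it, write the left side as $\mathbb E(n-2+2P)^{-1}$, with $P$ Poisson of mean $|m|^2/2$. Then
$$\mathbb E\frac{|m|^2+n-4}{n-2+2P}\le\mathbb E\frac{2P}{n-4+2P}+\mathbb E\frac{n-4}{n-4+2P}=1.$$
Given $X_l=x$, put $y=h_l\omega_l(x)$, so that $h_l\ge y|x^\perp|^2/N$. Then
$$(1-y)^2|x^\perp|^2+2h_l(n-4)\ge(1-2y\varrho+y^2)|x^\perp|^2\ge(1-\varrho^2)|x^\perp|^2.$$
Hence each step multiplies $\mathbb E|X_l^\perp|^{-2}$ by at most $(1-\varrho^2)^{-1}$. For both initial laws, $\mathbb E|X_0^\perp|^{-2}\le1/(\sigma^2(n-2))$.

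Under $\pi_\delta$, the variable $|x^\perp|^2/\delta$ is distributed as $\chi_n^2$ in the Gaussian case and as $\alpha\chi_n^2/\chi_\alpha^2$ in the Student case. Markov's inequality gives $\Pr(\chi_n^2>8n)\le1/8$. Chernoff's bound gives $\Pr(\chi_\alpha^2<\alpha/24)\le e/24<1/8$. So the set $\{|x^\perp|^2\le192\,n\delta\}$ has $\pi_\delta$-mass at least $3/4$, and hence $q_M$-mass at least $1/4$. By Markov's inequality,
$$\frac14\le192\,n\delta\;\mathbb E|X_M^\perp|^{-2}\le\frac{320\,\delta}{\sigma^2}(1-\varrho^2)^{-M}.$$
Take logarithms and use $-\log(1-\varrho^2)\le\varrho^2/(1-\varrho^2)$. ∎

*Proof of Theorem 3.7.* The exact score has orthogonal component $-x^\perp/s_l$. Let $N=n+2+2\sqrt{(n+2)t}+2t$. Define $b_l$ by deleting that component wherever $|x^\perp|^2>Ns_l$. By (11),
$$s_l\,\mathbb E_{\mu_{\lambda_l}}|e_l|^2=\mathbb E[\chi_n^2\,;\chi_n^2>N]=n\Pr(\chi_{n+2}^2>N)\le ne^{-t}.$$
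Lemma C.1 applies with $\varrho\lesssim\sqrt{t/n}$. ∎

*Proof of Theorem 4.1.* With $s=\sigma^2(1-\lambda)$,
$$\mu_\lambda(x)\propto\int\big(\alpha s+|x-\sqrt\lambda\,y|^2\big)^{-(\alpha+d)/2}\,\pi(dy).$$
Its score has orthogonal component $-\omega(x)x^\perp$, where $\omega(x)$ is the posterior mean of $(\alpha+d)/(\alpha s+|x-\sqrt\lambda X|^2)$. Since $|x-\sqrt\lambda X|\ge|x^\perp|$, Lemma C.1 applies with $N=\alpha+d$. This gives $\varrho=(\alpha+j+4)/(\alpha+d)$. ∎
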